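# A Short Proof of Near-Optimal Play in a Social Learning Game

Claude

*Autonomous unpublished manuscript*

## Abstract

Carr, Raboin, Parker and Nau showed that a depth-limited search finds near-optimal strategies for the Cultaptation social learning game. We give a shorter, self-contained proof with the same error bound and search depth. The setting is theirs: one agent faces a fixed transition model with finitely many outcomes per round, earns utilities in $[0,v_{max}]$, and dies with probability $0<d<1$ on each round. Our proof reads expected per-round utility as the utility of one round chosen at random from the agent's life. The error bound then holds because the chosen round cannot come after the last one.

**Keywords**: Social Learning, Cultaptation, Lookahead Algorithms, Random Horizons, Near-Optimal Strategies

## Introduction

An animal that needs a new skill can experiment, or it can copy a neighbor. Either takes time that could have been spent using the skills it already has. How should it divide a life of uncertain length among these activities? The Cultaptation game (Boyd et al. 2008) is a model of this question.

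In (Carr et al. 2009a), a strategy for the game is scored by its *expected per-round utility*, or $EPU$. The main result (Theorem 1 and Corollary 2 there) bounds the part of $EPU$ that a depth-$k$ search overlooks. It concludes that, for a fixed transition model with utilities in $[0,v_{max}]$ and death probability $0<d<1$, depth $\log_{1-d}(d\epsilon/v_{max})$ suffices to find an $\epsilon$-optimal strategy. The proof unrolls an infinite recursion, rearranges a sum over histories, and re-sums a second double series into a formula involving $\ln d$, from which the depth is extracted.

This paper replaces those calculations with one experiment: draw the agent's lifetime $N$, and then draw a round $R$ uniformly from $\{1,\dots,N\}$. First, conditioning on $N$ shows that $d\cdot EPU$ is the expected utility on round $R$. Second, conditioning on $R$ shows that the search scores the same quantity, restricted to the event $R\le k$. Third, $R\le N$, so the restriction matters with probability at most $(1-d)^k$.

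The complete proof consists of Proposition 1, Lemma 1 and Theorem 1 below, and it relies on no outside results. The same experiment also improves the bound $v_{max}(1-d)^k/d$, from which the depth is computed, by a factor of $1+kd$.

## Definitions

The game has finitely many exploit moves, whose values may change over time. On each round an agent takes one action. It may *innovate*, which reveals a new exploit move and its value. It may *observe*, which reveals a move that another agent has just exploited, if there is one. Or it may *exploit* a move it knows and collect that move's current value. Only exploiting earns utility.

The outcome of a round is a triple $t$ recording the action, the move and the value. A *history* $h$ is a finite sequence of triples. We write $|h|$ for its length, $h\circ t$ for its extension by $t$, and $h_\emptyset$ for the empty history.

After each round the agent dies with probability $d$. We assume $0<d<1$ and write $q=1-d$. Dead agents are replaced mostly by offspring of the living, who reproduce in proportion to their average utility per round.

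## Formal Model

We use the model of (Carr et al. 2009a), in which the other agents enter only through a given distribution of observations. Only the following features are needed.

**Transition Probabilities.** Each history $h$ has a finite, nonempty set of legal actions. For each legal action $a$, the next triple has a given probability distribution $P(t\mid h,a)$ on a finite set. Its dependence on $h$ is arbitrary.[^1]

**Utility Function.** A triple $t$ has utility $U(t)\in[0,v_{max}]$, where $v_{max}>0$.

**Strategy Representation.** A strategy $S$ plays the legal action $a$ at $h$ with probability $S(a\mid h)$. A *plan* prescribes actions at finitely many histories. A strategy *follows* a plan if it plays the prescribed actions at those histories. Elsewhere it may do anything, including play at random.

**Expected Per-Round Utility.** Starting from $h$, a strategy generates an infinite sequence of triples extending $h$. Death is ignored in this sequence and accounted for by weights. Let $u_r$ be the utility of the $r$-th triple. We write $E_{S,h}$ for expectation, and $E_S$ when $h=h_\emptyset$.

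The score $EPU(S)$ sums the average utility of each nonempty history, weighted by its probability and by the chance of living that long. Grouping the histories by length gives

$$EPU(S)=\sum_{n\ge1}q^{n-1}\,E_S\!\left[\frac{u_1+\dots+u_n}{n}\right].\tag{1}$$

**Problem Specification.** Given $\epsilon>0$, we seek an *$\epsilon$-optimal* strategy, meaning an $S^*$ such that $EPU(S)\le EPU(S^*)+\epsilon$ for every $S$.

[^1]: The printed formulas in (Carr et al. 2009a) contain a few index slips. We take the intended reading, in which transition probabilities sum to one and the probability of a history includes its first transition.

## Analysis of *EPU*

This section defines the score used by the search and expresses both it and $EPU$ in terms of a random round.

### Computation of *EPU*

The search of Carr et al. gives round $r$ the weight

$$w_r=\sum_{n\ge r}\frac{q^{n-1}}{n}.$$

Their $EV_{exp}(r,v)$ is $vw_r$. Their depth-limited score, which we write as $EPU^k$, is defined by $EPU^0(S,h)=0$ and

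$$EPU^k(S,h)=\sum_a S(a\mid h)\sum_t P(t\mid h,a)\Big(w_{|h|+1}U(t)+EPU^{k-1}(S,h\circ t)\Big).\tag{2}$$

Now draw a pair $(N,R)$, independently of the play, as follows. The lifetime $N$ has $\Pr(N=n)=dq^{n-1}$ for $n\ge1$. Given $N$, the round $R$ is uniform on $\{1,\dots,N\}$. Then

$$\Pr(R=r)=\sum_{n\ge r}\frac{dq^{n-1}}{n}=d\,w_r.\tag{3}$$

Expectations now also average over $(N,R)$, and $E[X;A]$ denotes the expectation of $X$ times the indicator of $A$.

**Proposition 1.** *For every strategy $S$, history $h$ and integer $k\ge0$,*

$$d\cdot EPU(S)=E_S[u_R],\qquad d\cdot EPU^k(S,h)=E_{S,h}\big[u_R;\ |h|<R\le|h|+k\big].$$

*Proof.* Given $N=n$, the mean of $u_R$ is $E_S[(u_1+\dots+u_n)/n]$. Averaging over $N$ gives $d$ times (1), which is the first identity.

By (3) and independence, the right side of the second identity is $d$ times

$$\sum_{r=|h|+1}^{|h|+k}w_r\,E_{S,h}[u_r].$$

This sum is zero for $k=0$, and conditioning on the next triple shows that it satisfies (2). By induction on $k$, it equals $EPU^k(S,h)$. □

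### *EPU* and Reproduction

This subsection is not needed for the main theorem. Carr et al. also consider a steady-state population in which ages are distributed as $N$, with $n_a\ge1$ agents using $S$ and $n_b\ge1$ using a rival strategy $B$. An agent's reproductive weight is its average utility, whose mean under $S$ is $E_S[u_R]=d\cdot EPU(S)$. Their measure of reproductive success, a ratio of expected weights, is therefore

$$PR(S)=\frac{n_a\,EPU(S)}{n_a\,EPU(S)+n_b\,EPU(B)}.$$

**Proposition 2.** *Hold the transition model, $n_a$, $n_b$ and $EPU(B)>0$ fixed. If $S^*$ is $\epsilon$-optimal and $EPU(S^*)>0$, then every $S$ satisfies $PR(S)\le PR(S^*)+\epsilon/(4\,EPU(S^*))$.*

*Proof.* Put $b=n_bEPU(B)/n_a$. The function $x\mapsto x/(x+b)$ is increasing, and for $x>0$ its derivative $b/(x+b)^2$ is at most $1/(4x)$. Apply this on the interval from $EPU(S^*)$ to $EPU(S^*)+\epsilon$. □

Carr et al. go on to sketch an argument that the better strategy takes over the population. That sketch is separate from their theorem, and we make no claim about long-run population dynamics.

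## Finding an $\epsilon$-Optimal Strategy

We now check that the search maximizes $EPU^k$, and then bound what it overlooks.

### Algorithm

Algorithm 1 is the search of (Carr et al. 2009a). We state explicitly that a maximizing action is recorded, even when all actions score zero.

**Algorithm 1.** $Strat(h,k)$ returns a plan and a number.

1. If $k=0$, return the empty plan and $0$.
2. For each legal $a$ and each $t$ with $P(t\mid h,a)>0$, let $(\sigma_t,M_t)=Strat(h\circ t,k-1)$.
3. Choose a legal action $a^*$ that maximizes
$$Q(a)=\sum_{t:\,P(t\mid h,a)>0}P(t\mid h,a)\big(w_{|h|+1}U(t)+M_t\big).$$
4. Let $\sigma$ consist of $(h,a^*)$ and all the plans $\sigma_t$ with $P(t\mid h,a^*)>0$. Return $(\sigma,Q(a^*))$.

The plans joined in step 4 cannot conflict, since $\sigma_t$ mentions only histories that begin with $h\circ t$.

**Lemma 1.** *If $Strat(h,k)$ returns $(\sigma,M)$, then $EPU^k(S,h)\le M$ for every $S$, with equality if $S$ follows $\sigma$.*

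*Proof.* Both sides are zero for $k=0$. For $k\ge1$, the induction hypothesis and (2) give

$$EPU^k(S,h)\le\sum_aS(a\mid h)\,Q(a)\le Q(a^*)=M.$$

If $S$ follows $\sigma$, it plays $a^*$ and then follows the appropriate $\sigma_t$, so both inequalities are equalities. □

### Bounding *EPU*

The error term of Carr et al. is the score for earning $v$ on every round after the $k$-th. By (3), it is

$$G(k,v)=v\sum_{r>k}w_r=\frac vd\,\Pr(R>k).\tag{4}$$

**Theorem 1** (Carr et al. 2009a)**.** *Let $0<d<1$, let utilities lie in $[0,v_{max}]$, and let $k\ge0$ be an integer. Let $S^*$ follow the plan returned by $Strat(h_\emptyset,k)$. Then for every strategy $S$,*

$$0\le EPU(S)-EPU^k(S,h_\emptyset)\le G(k,v_{max})\le\frac{v_{max}(1-d)^k}{d}\tag{5}$$

*and*

$$EPU(S)\le EPU(S^*)+G(k,v_{max}).\tag{6}$$

*In particular, $S^*$ is $\epsilon$-optimal whenever $k\ge\log_{1-d}(d\epsilon/v_{max})$.*

*Proof.* By Proposition 1, $d$ times the difference in (5) equals $E_S[u_R;\,R>k]$. Since $0\le u_R\le v_{max}$ and $R\le N$,

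$$0\le E_S[u_R;\,R>k]\le v_{max}\Pr(R>k)\le v_{max}\Pr(N>k)=v_{max}q^k.$$

Dividing by $d$ gives (5). Next, (5), Lemma 1, and (5) again give

$$EPU(S)-G(k,v_{max})\le EPU^k(S,h_\emptyset)\le EPU^k(S^*,h_\emptyset)\le EPU(S^*),$$

which is (6). The condition on $k$ says exactly that $v_{max}q^k/d\le\epsilon$. □

Nonnegativity was used only for the lower bound in (5). If negative utilities are allowed, the upper bounds still hold. So does (6), provided that $S^*$ only observes after round $k$, because then $EPU(S^*)=EPU^k(S^*,h_\emptyset)$.

### Determining How Far to Search

Two further consequences hold under the assumptions of Theorem 1. The first concerns searches that start in mid-game. Carr et al. write $EPU_{alt}(S,h)$ for recursion (2) with no depth limit, which we interpret as $\lim_k EPU^k(S,h)$. The following recovers their Proposition 1 and Corollary 1.

**Corollary 1.** *The limit exists, $EPU_{alt}(S,h_\emptyset)=EPU(S)$, and for every history $h$,*

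$$0\le EPU_{alt}(S,h)-EPU^k(S,h)\le G(|h|+k,v_{max})\le v_{max}q^{|h|+k}/d.$$

*Proof.* Letting $k\to\infty$ in Proposition 1 gives $d\cdot EPU_{alt}(S,h)=E_{S,h}[u_R;\,R>|h|]$. For $h=h_\emptyset$ this is $d\cdot EPU(S)$. In general, $d$ times the displayed difference is $E_{S,h}[u_R;\,R>|h|+k]$, which is bounded as in Theorem 1. □

The second consequence is that a shallower search can give the same guarantee.

**Corollary 2.** *For every integer $k\ge0$,*

$$G(k,v_{max})\le\frac{v_{max}(1-d)^k}{d\,(1+kd)}.$$

*Hence $S^*$ is $\epsilon$-optimal as soon as the right side is at most $\epsilon$.*

*Proof.* Given $N>k$, the remaining lifetime $N-k$ is distributed as $N$, and $R>k$ has conditional probability $(N-k)/N$. The function $x/(x+k)$ is concave for $x>0$, and $E[N]=1/d$. By Jensen's inequality,

$$\Pr(R>k)=q^k\,E\!\left[\frac{N}{N+k}\right]\le q^k\,\frac{1/d}{1/d+k}=\frac{q^k}{1+kd}.$$

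Now apply (4) and (6). □

## Example Computation

Suppose that every move is always worth $v_{max}$, and that $S$ innovates once and exploits thereafter. Then $u_r=v_{max}$ for all $r\ge2$. For each $k\ge1$, the difference in (5) equals $G(k,v_{max})$, so that bound is attained.

For a numerical comparison, take the parameters of the example in (Carr et al. 2009a): $d=1/2$, $v_{max}=30$ and $\epsilon=0.05$. The depth condition in Theorem 1 becomes $2^k\ge1200$, which requires $k=11$. The condition in Corollary 2 becomes $2^k(1+k/2)\ge1200$, which already holds at $k=8$.

## Related Work

The closest work is (Carr et al. 2009a), to which the model, the weights, the algorithm and the statement of Theorem 1 are due. An extended abstract appears in (Carr et al. 2009b). In (Carr et al. 2012) and (Carr 2013), the study is extended to near-best responses and near-Nash equilibria. We have consulted only the abstracts of those two works, so our comparison of proofs is with (Carr et al. 2009a).

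Conditioning on $N$ and on $R$ amounts to the exchange of summations in Proposition 1 of that paper. The saving comes from doing it once, as a statement about a probability distribution. The error term is then a tail probability by definition. The infinite recursion, the second re-summation and the logarithmic formula are no longer needed to prove the theorem. Our Lemma 1, which Carr et al. justify informally, is ordinary backward induction (Bellman 1957).

The probabilistic ingredients are also standard. Reading a discount factor as a survival probability is treated in (Puterman 1994) and (Shwartz 2001). In (Mandal et al. 2023), general random horizons are related to general discounting. In (Hutter 2006), a monotonically discounted value is written as a mixture of finite averages, which is the identity behind our Proposition 1. Representing a decreasing distribution as a mixture of uniform ones goes back to (Khintchine 1938). Our contribution is to use this representation together with $R\le N$ in the present game.

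In (Kearns and Singh 2002) and (Kearns, Mansour, and Ng 2002), geometrically discounted problems are truncated at a logarithmic depth by summing a geometric tail. That estimate does not apply term by term here, because $w_r$ is not bounded by $q^{r-1}$; already $w_1>1$. The inequality $R\le N$ compares the two tails directly.

## Conclusion

Up to the factor $d$, expected per-round utility is the expected utility of one random round of the agent's life. A depth-$k$ search plays optimally for the part of this expectation in which that round is among the first $k$, and the round can come later only if the agent lives longer than $k$ rounds. This proves the near-optimality theorem of Carr et al. with its original constants.

The limitations of the original result remain. The search takes time exponential in its depth, and the transition model must be known and must not respond to the choice of strategy.
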